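\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Hn}{\mathcal H_n}

\title{On the PCO Oracle Inequality for the Nadaraya-Watson Estimator with Two Bandwidths: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte and Marie proved an oracle inequality for the numerator of the Nadaraya-Watson estimator, with a bandwidth selected by Penalized Comparison to Overfitting (PCO). We give a short and self-contained proof which needs no concentration inequality for $U$-statistics. Averaging over all the splits of the sample reduces the problem to one elementary bound on sums of independent real random variables. The result is slightly stronger than the original: the remainder is $\log(n)^4/n$ instead of $\log(n)^5/n$, the estimated function may be unbounded, and the kernel need not be symmetric.
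\end{abstract}

\tableofcontents

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be $n\geqslant 2$ independent and identically distributed observations from the regression model
\[
Y_i=b(X_i)+\varepsilon_i\ ;\ i\in\{1,\dots,n\}.
\]
Here $b:\mathbb R\to\mathbb R$ is measurable, $X_i$ has a density $f$, and the error $\varepsilon_i$, which may be zero, is centered and independent of $X_i$. Given a kernel $K$, the functions $bf$ and $f$ are estimated by
\[
\widehat{bf}_{n,h}(x):=\frac1n\sum_{i=1}^nY_iK_h(X_i-x)
\quad\text{and}\quad
\widehat f_{n,h'}(x):=\frac1n\sum_{i=1}^nK_{h'}(X_i-x).
\]
For $h=h'$, their ratio is the estimator of Nadaraya \cite{N64} and Watson \cite{W64}. Comte and Marie \cite{CM21} let $h$ and $h'$ differ, which gives the \textit{two bandwidths Nadaraya-Watson} (2bNW) estimator, and they select each bandwidth by the PCO method of Lacour \textit{et al.} \cite{LMR17}. Their main result (\cite{CM21}, Theorem 4.2) concerns the bandwidth $\widetilde h_n$ selected for the numerator in a collection $\Hn$ with minimum $h_{\min}$. It provides constants $\mathfrak a,\mathfrak b>0$, free of $n$, $h_{\min}$ and $\vartheta\in(0,1)$, for which
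\begin{equation}\label{CM}
\E(\|\widehat{bf}_{n,\widetilde h_n}-bf\|_2^2)\leqslant
(1+\vartheta)\inf_{h\in\Hn}\E(\|\widehat{bf}_{n,h}-bf\|_2^2)
+\frac{\mathfrak a}{\vartheta}\|(bf)_{h_{\min}}-bf\|_2^2
+\frac{\mathfrak b}{\vartheta}\cdot\frac{\log(n)^5}{n}.
\end{equation}
This is the inequality we prove. Their separate bound for the Goldenshluger-Lepski method is not revisited.

The proof of (\ref{CM}) in \cite{CM21} takes about fifteen pages. It follows a scheme developed for density estimation by Lerasle \textit{et al.} \cite{LMRB16} and Lacour \textit{et al.} \cite{LMR17}, in which a degenerate $U$-statistic, a linear term and a diagonal term are each compared with the deterministic risk. The first comparison rests on the exponential inequality of Houdr\'e and Reynaud-Bouret \cite{HRB03}, whose four parameters have to be estimated. The other two rest on Bernstein's inequality, and each of the three needs its own truncation of the $Y_i$'s. Halconruy and Marie \cite{HM20} extend (\ref{CM}) to general kernels through the same three comparisons. We know of no earlier proof which avoids a concentration inequality for $U$-statistics.

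In this paper, the off-diagonal part of the criterion is compared directly with the random loss. It is an average, over the subsets $I$ of the sample, of scalar products between a vector built on $I$ and a centered vector built on its complement. Conditionally on the first vector, such a product is a sum of independent variables. The squared norm of the first vector does not have to be estimated, because its average over $I$ is \textit{exactly} a quarter of the sum of the loss and of a diagonal term. The same bound, used with two equal bandwidths, then shows that the loss dominates this diagonal term. Thus one maximal inequality, proved in a few lines, replaces the three comparisons.

The tools are classical. Averaging over subsets is the decoupling device which goes back to Bourgain and Tzafriri \cite{BT87}; see Vershynin \cite{V} and Rudelson and Vershynin \cite{RV13}. Applying a Bernstein-type bound to one part of the sample, conditionally on the other, is the usual way to study hold-out procedures; see Arlot and Lerasle \cite{AL16}, Lemma 27. The truncation at a logarithmic level is taken from \cite{CM21}, and the expansion of the criterion around $bf$ from \cite{LMR17,CM21}. Our contribution is the resulting pathwise bound, Lemma \ref{quadratic}, and its use for both the criterion and the diagonal term.

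Section \ref{section_loss} reduces the study of the ratio to that of its two terms. Section \ref{section_PCO} states the oracle inequality, and the proofs are in Section \ref{section_proofs}.

\medskip
\noindent\textbf{Notations:}
\begin{enumerate}
\item $\|.\|_p$ is the norm of $\mathbb L^p(\mathbb R)$, $\langle.,.\rangle_2$ is the scalar product of $\mathbb L^2(\mathbb R)$, and $\ast$ is the convolution. By convention, $u/\|u\|_2:=0$ when $u=0$.
\item For $h>0$, $K_h:=h^{-1}K(\cdot/h)$, $(bf)_h:=\E(\widehat{bf}_{n,h})$ and $f_h:=\E(\widehat f_{n,h})$. When $K$ is symmetric, as in \cite{CM21}, $(bf)_h=K_h\ast(bf)$ and $f_h=K_h\ast f$.
\end{enumerate}

\section{Bound on the loss of the 2bNW estimator}\label{section_loss}

The following conditions are in force throughout.

\begin{assumption}\label{ass_K}
The kernel $K$ lies in $\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$ and has integral $1$, and $\|f\|_\infty<\infty$.
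\end{assumption}

Fix $m_n>0$, and put $\mathcal S_n:=\{f\geqslant m_n\}$ and $\|\varphi\|_{2,f,\mathcal S_n}^2:=\int_{\mathcal S_n}\varphi(x)^2f(x)dx$. We define the 2bNW estimator with the cutoff which appears in the proof of \cite{CM21}, Proposition 2.4:
\[
\widehat b_{n,h,h'}:=\frac{\widehat{bf}_{n,h}}{\widehat f_{n,h'}}\mathbf 1_{\widehat f_{n,h'}>m_n/2}.
\]
Here is a pathwise form of that proposition.

\begin{proposition}\label{ratio}
Under Assumption \ref{ass_K}, if $b^2f$ is bounded, then for all $h,h'>0$,
\[
\|\widehat b_{n,h,h'}-b\|_{2,f,\mathcal S_n}^2\leqslant
\mathfrak C_n(\|\widehat{bf}_{n,h}-bf\|_2^2+\|\widehat f_{n,h'}-f\|_2^2)
\quad\text{with}\quad
\mathfrak C_n:=\frac{8(\|f\|_\infty\vee\|b^2f\|_\infty)}{m_n^2}.
\]
\end{proposition}

Being pathwise, this bound also holds for bandwidths which depend on the data. It is used only for Corollary \ref{cor}.

\section{An oracle inequality for the 2bNW estimator based on the PCO method}\label{section_PCO}

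Let $\Hn$ be a nonempty finite deterministic set of bandwidths, and $h_{\min}:=\min\Hn$. The PCO bandwidth $\widetilde h_n$ is any measurable minimizer over $\Hn$ of
\[
\mathrm{crit}(h):=\|\widehat{bf}_{n,h}-\widehat{bf}_{n,h_{\min}}\|_2^2+\mathrm{pen}(h),
\quad\text{where}\quad
\mathrm{pen}(h):=\frac{2\langle K_{h_{\min}},K_h\rangle_2}{n^2}\sum_{i=1}^nY_i^2.
\]

\begin{assumption}\label{ass_PCO}
One has $|\Hn|\leqslant n$, $nh_{\min}\geqslant1$, and $\E(e^{\alpha|Y_1|})<\infty$ for some $\alpha>0$.
\end{assumption}

Assumptions \ref{ass_K} and \ref{ass_PCO} are contained in those of \cite{CM21}, Theorem 4.2, which also asks that $K$ and $bf$ be bounded, that $K$ be symmetric and that $K(0)>0$. They ensure that $bf\in\mathbb L^2(\mathbb R)$, since $\|bf\|_2^2\leqslant\|f\|_\infty\E(Y_1^2)$.

\begin{theorem}\label{main}
Under Assumptions \ref{ass_K} and \ref{ass_PCO}, there is a random variable $\Gamma_n\geqslant0$ such that
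\begin{equation}\label{pathwise}
\|\widehat{bf}_{n,\widetilde h_n}-bf\|_2\leqslant
\min_{h\in\Hn}\|\widehat{bf}_{n,h}-bf\|_2+3\|(bf)_{h_{\min}}-bf\|_2+\Gamma_n
\end{equation}
and $\E(\Gamma_n^2)\leqslant\mathfrak c\log(n)^4/n$, where $\mathfrak c$ depends only on $\|K\|_1$, $\|K\|_2$, $\|f\|_\infty$, $\alpha$ and $\E(e^{\alpha|Y_1|})$. Consequently, for every $\vartheta\in(0,1)$,
\begin{equation}\label{oracle}
\E(\|\widehat{bf}_{n,\widetilde h_n}-bf\|_2^2)\leqslant
(1+\vartheta)\E\Big(\min_{h\in\Hn}\|\widehat{bf}_{n,h}-bf\|_2^2\Big)
+\frac{36}{\vartheta}\|(bf)_{h_{\min}}-bf\|_2^2
+\frac{4\mathfrak c}{\vartheta}\cdot\frac{\log(n)^4}{n}.
\end{equation}
\end{theorem}

The expectation of a minimum is at most the minimum of the expectations. So (\ref{oracle}) implies (\ref{CM}), with $\mathfrak a=36$ and $\mathfrak b=4\mathfrak c/\log(2)$. (For $n=1$ there is only one bandwidth, and (\ref{CM}) is trivial.)

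Let $\widetilde h_n'$ be the bandwidth obtained when every $Y_i$ is replaced by $1$ in the criterion. Theorem \ref{main}, with $b=1$ and $\varepsilon_i=0$, covers $\widehat f_{n,\widetilde h_n'}$ as well. Inserting the two oracle inequalities in Proposition \ref{ratio} gives the counterpart of \cite{CM21}, Corollary 4.3.

\begin{corollary}\label{cor}
Under Assumptions \ref{ass_K} and \ref{ass_PCO}, if $b^2f$ is bounded, then for every $\vartheta\in(0,1)$,
\begin{align*}
\E(\|\widehat b_{n,\widetilde h_n,\widetilde h_n'}-b\|_{2,f,\mathcal S_n}^2)
&\leqslant(1+\vartheta)\mathfrak C_n\min_{h,h'\in\Hn}\E(\|\widehat{bf}_{n,h}-bf\|_2^2+\|\widehat f_{n,h'}-f\|_2^2)\\
&\quad+\frac{\mathfrak C_n}{\vartheta}\Big(36\|(bf)_{h_{\min}}-bf\|_2^2+36\|f_{h_{\min}}-f\|_2^2+\mathfrak c'\frac{\log(n)^4}{n}\Big),
\end{align*}
where $\mathfrak c'$ depends on the same quantities as $\mathfrak c$.
\end{corollary}

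\begin{remark}
If $Y_1$ is bounded, one can truncate at its bound in the proof of Lemma \ref{linear}, and $\log(n)^4$ becomes $\log(n)^2$ everywhere. Note also that the only estimates on the kernel used below are the two bounds in (\ref{g}). They correspond to items (1) and (4) of Assumption 2.1 in Halconruy and Marie \cite{HM20}.
\end{remark}

\section{Proofs}\label{section_proofs}

\subsection{Proof of Proposition \ref{ratio}}

We drop the indices. At a point where $\widehat f>m_n/2$, one has $\widehat b-b=(\widehat{bf}-bf-b(\widehat f-f))/\widehat f$, hence
\[
(\widehat b-b)^2f\leqslant\frac{8}{m_n^2}\big(f\cdot(\widehat{bf}-bf)^2+b^2f\cdot(\widehat f-f)^2\big).
\]
At any other point of $\mathcal S_n$, the left-hand side is $b^2f$ and $|\widehat f-f|\geqslant m_n/2$, so the inequality still holds. It remains to integrate over $\mathcal S_n$.\qed

\subsection{Proof of Theorem \ref{main}}

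Write $s:=bf$. For $h\in\Hn$, denote the error by $e_h:=\widehat{bf}_{n,h}-s$ and the bias by $B_h:=(bf)_h-s$. Then $e_h=\sum_{i=1}^na_i(h)$, where
\[
a_i(h):=\frac1n\big(Y_iK_h(X_i-\cdot)-s\big),
\]
and $z_i(h):=a_i(h)-B_h/n$ is centered. For $I\subset\{1,\dots,n\}$ and $h,\eta\in\Hn$, put
\begin{align*}
A_I(h)&:=\sum_{i\in I}a_i(h), & Z_I(h)&:=\sum_{i\in I}z_i(h),\\
Q(h,\eta)&:=\sum_{i\neq j}\langle a_i(h),z_j(\eta)\rangle_2, & T(h)&:=\|e_h\|_2^2+\sum_{i=1}^n\|a_i(h)\|_2^2.
\end{align*}
We need two lemmas, whose proofs come after that of the theorem. The second one is deduced from the first.

\begin{lemma}\label{linear}
There is a constant $\mathfrak c_0$, depending only on the quantities listed in Theorem \ref{main}, such that for every $J\subset\{1,\dots,n\}$ and every deterministic family $(u_h)_{h\in\Hn}$ in the closed unit ball of $\mathbb L^2(\mathbb R)$,
\[
\E\Big(\max_{h,\eta\in\Hn}\langle u_h,Z_J(\eta)\rangle_2^2\Big)\leqslant\delta_n:=\mathfrak c_0\frac{\log(n)^4}{n}.
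\]
\end{lemma}

\begin{lemma}\label{quadratic}
There is a random variable $D\geqslant0$ such that $\E(D^2)\leqslant\delta_n$ and
\[
|Q(h,\eta)|\leqslant2D\sqrt{T(h)}\ ;\ \forall h,\eta\in\Hn.
\]
\end{lemma}

\subsubsection{Steps of the proof}

Since $a_j(\eta)=B_\eta/n+z_j(\eta)$, separating the terms $i=j$ from the terms $i\neq j$ gives
\begin{equation}\label{identity}
\langle e_h,e_\eta\rangle_2=\sum_{i=1}^n\langle a_i(h),a_i(\eta)\rangle_2+\Big(1-\frac1n\Big)\langle e_h,B_\eta\rangle_2+Q(h,\eta).
\end{equation}
We use this identity with $\eta=h$, and then with $\eta=h_{\min}$.

\medskip
\noindent\textbf{Step 1.} We first bound $Q$ in terms of the loss. Let
\[
D':=\max_{h\in\Hn}\Big|\Big\langle\frac{B_h}{\|B_h\|_2},e_h-B_h\Big\rangle_2\Big|
\quad\text{and}\quad W:=\sqrt{D^2+D'^2}.
\]
As $e_h-B_h=Z_{\{1,\dots,n\}}(h)$, Lemma \ref{linear} gives $\E(D'^2)\leqslant\delta_n$, so $\E(W^2)\leqslant2\delta_n$. Moreover,
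\[
\langle e_h,B_h\rangle_2\geqslant\|B_h\|_2^2-D'\|B_h\|_2\geqslant-D'^2/4.
\]
Hence, by (\ref{identity}) with $\eta=h$ and Lemma \ref{quadratic},
\[
T(h)=2\|e_h\|_2^2-\Big(1-\frac1n\Big)\langle e_h,B_h\rangle_2-Q(h,h)
\leqslant2\|e_h\|_2^2+\frac{D'^2}{4}+2D^2+\frac{T(h)}{2}.
\]
Thus $T(h)\leqslant4(\|e_h\|_2^2+W^2)$, and Lemma \ref{quadratic} yields
\begin{equation}\label{Q}
|Q(h,\eta)|\leqslant4W\|e_h\|_2+4W^2\ ;\ \forall h,\eta\in\Hn.
\end{equation}

\medskip
\noindent\textbf{Step 2.} We now compare the criterion with the loss. The penalty is almost the diagonal term of (\ref{identity}):
\begin{align*}
\frac{\mathrm{pen}(h)}2&=\sum_{i=1}^n\Big\langle a_i(h)+\frac sn,a_i(h_{\min})+\frac sn\Big\rangle_2\\
&=\sum_{i=1}^n\langle a_i(h),a_i(h_{\min})\rangle_2+\frac1n\langle e_h,s\rangle_2+\frac1n\langle s,\widehat{bf}_{n,h_{\min}}\rangle_2.
\end{align*}
Expand $\mathrm{crit}(h)=\|e_h-e_{h_{\min}}\|_2^2+\mathrm{pen}(h)$ and use (\ref{identity}) with $\eta=h_{\min}$. The diagonal terms cancel, and
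\[
\mathrm{crit}(h)=C+\|e_h\|_2^2-2\langle e_h,v\rangle_2-2Q(h,h_{\min}),
\]
where neither
\[
C:=\|e_{h_{\min}}\|_2^2+\frac2n\langle s,\widehat{bf}_{n,h_{\min}}\rangle_2
\quad\text{nor}\quad
v:=\Big(1-\frac1n\Big)B_{h_{\min}}-\frac sn
\]
depends on $h$. Put $R:=\|v\|_2+4W$. Since $8W^2\leqslant R^2/2$, Inequality (\ref{Q}) gives
\begin{equation}\label{crit}
\big|\mathrm{crit}(h)-C-\|e_h\|_2^2\big|\leqslant2R\|e_h\|_2+\frac{R^2}2\ ;\ \forall h\in\Hn.
\end{equation}

\medskip
\noindent\textbf{Step 3.} For every $h\in\Hn$, $\mathrm{crit}(\widetilde h_n)\leqslant\mathrm{crit}(h)$. Applying (\ref{crit}) to both sides and completing the squares, we get
\[
(\|e_{\widetilde h_n}\|_2-R)^2\leqslant(\|e_h\|_2+R)^2+R^2\leqslant(\|e_h\|_2+2R)^2.
\]
So $\|e_{\widetilde h_n}\|_2\leqslant\|e_h\|_2+3R$. This proves (\ref{pathwise}) with $\Gamma_n:=3\|s\|_2/n+12W$. The bound on $\E(\Gamma_n^2)$ follows from $\E(W^2)\leqslant2\delta_n$ and $\|s\|_2^2\leqslant\|f\|_\infty\E(Y_1^2)$. To obtain (\ref{oracle}), square (\ref{pathwise}), use
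\[
(x+y+z)^2\leqslant(1+\vartheta)x^2+\Big(1+\frac1\vartheta\Big)(y+z)^2\leqslant(1+\vartheta)x^2+\frac4\vartheta(y^2+z^2),
\]
and take expectations.\qed

\subsubsection{Proof of Lemma \ref{linear}}

For $h,\eta\in\Hn$ and $g:=K_\eta\ast u_h$,
\begin{equation}\label{sum}
\langle u_h,Z_J(\eta)\rangle_2=\frac1n\sum_{j\in J}\big(Y_jg(X_j)-\E(Y_jg(X_j))\big).
\end{equation}
There are at most $n^2$ such functions $g$. Let $\kappa:=\|K\|_2\vee(\|f\|_\infty^{1/2}\|K\|_1)$. Since $\eta\geqslant1/n$, the Cauchy-Schwarz and Young inequalities give
\begin{equation}\label{g}
\|g\|_\infty\leqslant\|K_\eta\|_2\leqslant\kappa\sqrt n
\quad\text{and}\quad
\E(g(X_1)^2)\leqslant\|f\|_\infty\|g\|_2^2\leqslant\kappa^2.
\end{equation}
Put $m:=6\log(n)/\alpha$. Write (\ref{sum}) as $S_g+S_g'$, where $Y_j$ is replaced by $Y_j\mathbf 1_{|Y_j|\leqslant m}$ in $S_g$ and by $Y_j\mathbf 1_{|Y_j|>m}$ in $S_g'$.

For $S_g'$, it is enough to add up the variances. As $e^{\alpha m/2}=n^3$,
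\[
\E\Big(\max_gS_g'^2\Big)\leqslant n^2\kappa^2\E(Y_1^2\mathbf 1_{|Y_1|>m})
\leqslant\frac{\kappa^2}{n}\E(Y_1^2e^{\alpha|Y_1|/2})
\leqslant\frac{8\kappa^2}{\alpha^2n}\E(e^{\alpha|Y_1|}).
\]

For $S_g$, let $\lambda:=\sqrt n/(\kappa m)$. Then
\[
\lambda S_g=\sum_{j\in J}(\omega_j-\E(\omega_j))
\quad\text{with}\quad
\omega_j:=\frac{Y_j\mathbf 1_{|Y_j|\leqslant m}\,g(X_j)}{\kappa m\sqrt n}.
\]
By (\ref{g}), $|\omega_j|\leqslant1$ and $\E(\omega_j^2)\leqslant1/n$. Since $e^x\leqslant1+x+x^2$ on $[-1,1]$,
\[
\E(e^{\pm\omega_j})\leqslant1\pm\E(\omega_j)+1/n\leqslant e^{\pm\E(\omega_j)+1/n}.
\]
By independence, $\E(e^{\pm\lambda S_g})\leqslant e$, so $M:=\lambda\max_g|S_g|$ satisfies $\E(e^M)\leqslant2en^2$. The function $\log^2$ is concave on $[e,\infty)$, and Jensen's inequality gives
\[
\E(M^2)\leqslant\E\big(\log(e^{1+M})^2\big)\leqslant\log(2e^2n^2)^2.
\]
Altogether, as $n\geqslant2$,
\[
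\E\Big(\max_g(S_g+S_g')^2\Big)\leqslant
\frac{2\kappa^2}{n}\Big(m^2\log(2e^2n^2)^2+\frac8{\alpha^2}\E(e^{\alpha|Y_1|})\Big)
\leqslant\mathfrak c_0\frac{\log(n)^4}{n}
\]
for a suitable constant $\mathfrak c_0$.\qed

\subsubsection{Proof of Lemma \ref{quadratic}}

Let $\mathrm{av}_I$ denote the arithmetic mean over the $2^n$ subsets $I$ of $\{1,\dots,n\}$. A given index belongs to half of them. For $i\neq j$, a quarter of them contain both $i$ and $j$, and a quarter contain $i$ but not $j$. Therefore,
\begin{align}
\mathrm{av}_I\langle A_I(h),Z_{I^c}(\eta)\rangle_2&=\frac{Q(h,\eta)}4,\label{av1}\\
\mathrm{av}_I\|A_I(h)\|_2^2&=\frac14\sum_{i\neq j}\langle a_i(h),a_j(h)\rangle_2+\frac12\sum_{i=1}^n\|a_i(h)\|_2^2=\frac{T(h)}4.\label{av2}
\end{align}
Define
\[
D_I:=\max_{h,\eta\in\Hn}\Big|\Big\langle\frac{A_I(h)}{\|A_I(h)\|_2},Z_{I^c}(\eta)\Big\rangle_2\Big|
\quad\text{and}\quad
D:=(\mathrm{av}_ID_I^2)^{1/2}.
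\]
For a fixed $I$, the $A_I(h)$'s are functions of $(X_i,Y_i)_{i\in I}$, and the family $(Z_{I^c}(\eta))_{\eta\in\Hn}$ is independent of these observations. Conditionally on them, Lemma \ref{linear} applies with $J=I^c$ and $u_h=A_I(h)/\|A_I(h)\|_2$. So $\E(D_I^2)\leqslant\delta_n$ for every $I$, and $\E(D^2)\leqslant\delta_n$. Finally, by (\ref{av1}), the Cauchy-Schwarz inequality for $\mathrm{av}_I$, and (\ref{av2}),
\[
|Q(h,\eta)|\leqslant4\,\mathrm{av}_I\big(D_I\|A_I(h)\|_2\big)
\leqslant4D\big(\mathrm{av}_I\|A_I(h)\|_2^2\big)^{1/2}=2D\sqrt{T(h)}
\]
for all $h,\eta\in\Hn$.\qed

\end{document}
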